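# A Short Proof of the Simple Spectrum Theorem for Unsupervised Speech Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised speech recognition (ASR-U) asks for a recognizer trained on speech and text that have never been paired. The theory of Wang, Hasegawa-Johnson and Yoo ties this task to the eigenvalue spacings of a transition matrix. Its main technical theorem says that a random reversible Markov chain has spacings of at least inverse polynomial size, and its proof passes through the continuous inverse Littlewood–Offord theorem. We give a short proof in which that machinery is replaced by a greedy count and Erdős's inequality of 1945. The proof allows discrete weights and arbitrary polynomially bounded means, and it accounts for the dependence created by normalizing the rows.

## 1 Introduction

Unsupervised speech recognition (ASR-U) seeks the map from speech units to text units using only the separate distributions of speech and text. Wang et al. (2023) model the speech by a Markov chain and give learnability conditions that require well separated eigenvalues. Their Theorem 2 asserts that a random reversible chain has this property. Its proof occupies most of their appendix. It uses nine lemmas and two intermediate theorems, separates compressible from incompressible eigenvectors, and imports the inverse Littlewood–Offord theorem of Nguyen and Vu (2011). It also leaves a dependence untreated. Their Lemma 6 uses a deleted column as if it were independent of an eigenvector of the remaining minor, although that column enters every row normalization of the minor.

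We prove the theorem with one reduction and three elementary lemmas. First, we merge two states of the chain and exchange their noise entries at random, adapting an idea of Christoffersen et al. (2025). This reduces the theorem to an anti-concentration property of approximate eigenvectors. Next, we count the vectors that lack this property by a greedy argument. Finally, we apply one union bound twice, to obtain anti-concentration on some block of coordinates and then on the coordinates that the exchange randomizes.

The proof uses no generalized arithmetic progressions, Fourier analysis, least common denominators or delocalization theorems. Beyond the min–max principle and textbook probability inequalities, its only input is Erdős's bound for signed sums.

## 2 Problem formulation

**General formulation.** A *symmetric Markov random matrix* is $A=D^{-1}W$, where $W=(w_{jk})$ is a random symmetric $n\times n$ matrix with positive entries and $D$ is diagonal with entries $d_j=\sum_k w_{jk}$. We write
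$$W=F+X,$$
where $F=(f_{jk})$ is deterministic and symmetric with $\|F\|=O(n^\gamma)$. The entries $x_{jk}$, $j\le k$, of the noise $X$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norm. Those above the diagonal are copies of one variable $\xi$.

Wang et al. (2023) do not spell out the joint law in their theorem. The i.i.d. convention is the one used in their Definition 2 and Lemma 6, and in the theorem of Nguyen et al. (2017) that they adapt. The law of $\xi$ may be discrete.

The eigenvalues of $A$ are those of the quadratic form $v^\top Wv$ relative to the form $v^\top Dv$. We order them as $1=\lambda_1\ge\dots\ge\lambda_n\ge-1$. The top eigenvector is the all-ones vector $\mathbf 1$.

**Conventions.** Throughout, $n$ is large. Implied constants may depend on the bound for $F$, the sub-Gaussian norm and the exponents that have been fixed. An event has *overwhelming probability* if it fails with probability $e^{-\Omega(n)}$. Cubes are closed and parallel to the axes.

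## 3 Theoretical analysis of the spectrum

**Theorem 1** (simple spectrum; Theorem 2 of Wang et al., 2023). *Let $\gamma'=\max\{\gamma,1/2\}$. For every $C>0$ there is $B>4\gamma'C+7\gamma'+1$ such that, for all large $n$,*
$$\max_{1\le i\le n-1}\Pr\big[\lambda_i-\lambda_{i+1}\le n^{-B}\big]\le n^{-C}.$$

The original statement also allows an exceptional probability $O(e^{-\alpha_0n})$. Here that allowance is needed only to absorb finitely many small $n$.

**Corollary 1.** *Let the states be the $n=|\mathbb X|^N$ possible $N$-grams over an alphabet $\mathbb X$, and let the weights $w_{jk}$, $j\le k$, be independent and uniform on $(0,2\sqrt3)$. For every $C>0$ there is $B$ such that, for large $n$, all gaps of $A$ exceed $|\mathbb X|^{-BN}$ with probability at least $1-|\mathbb X|^{-CN}$.*

Appendix A contains the complete proofs. Two observations make them short.

**Counting without structure.** Suppose that a random sum $\sum_j\xi_jv_j$ falls in a short interval with probability $\rho$. Start with the $m$ largest coordinates of $v$. Keep adding coordinates as long as they substantially reduce the chance that two copies of the partial sum nearly agree. When this stops, every remaining coordinate is, up to a bounded random factor, a likely difference of the two copies. It is also no larger than the first $m$ coordinates. Erdős's inequality gives all differences of that size a total probability $O(m^{-1/2})$. Each remaining coordinate therefore has only $1+O(m^{-1/2})/\rho$ possible locations.

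**Passing to prescribed coordinates.** The count shows that an eigenvector is anti-concentrated somewhere, to any polynomial order we choose. If it were concentrated on a prescribed set of linear size, each coordinate of that set would save an arbitrarily large power of $n$ in the same union bound. This saving pays for crude estimates on all other coordinates.

Increasing $B$ shrinks the event in Theorem 1, so the theorem asks only for some finite exponent. The displayed threshold is in fact an admissible exponent, and so is a smaller one.

**Proposition 1.** *The probability bound in Theorem 1 holds for every $B\ge3\gamma'C+7\gamma'+1$.*

This supplement is proved in Appendix B. It is not used for Theorem 1.

## 4 Related works

Wang et al. (2023) introduced the spectral view of ASR-U. Yang et al. (2026) later derived classification error bounds from a full-rank condition. We know of no later proof of Theorem 1.

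Tao and Vu (2017) proved that discrete random symmetric matrices have simple spectrum with high probability. Nguyen et al. (2017) obtained polynomial gaps for $F+X$ from the inverse theorem of Nguyen and Vu (2011). We keep their outline of interlacing followed by anti-concentration. We also keep their use of several scales and of small blocks, which go back to Tao and Vu (2008) and Vershynin (2014). Luh et al. (2022) treat $F+X$ with the tools of Jain (2019), which combine Fourier estimates with the counting method of Ferber et al. (2021). These works do not normalize the rows.

Greedy selection in inverse Littlewood–Offord theory appears in Tao and Vu (2009). The closest statement to our Lemma 1 is the container theorem of Campos et al. (2021), where a few coordinates of a vector over a prime field determine a short list containing most of the others. Their proof uses Halász's Fourier method. Ours works directly on the real line and obtains its saving by selecting the largest coordinates first.

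The closest work with a dependent diagonal is Christoffersen et al. (2025), on the combinatorial Laplacian of $G(n,p)$. The exchange between two rows comes from their paper, as does the resulting need to control shifted eigenvectors on a prescribed set. They meet that need with overcrowding and delocalization theorems and least common denominators, and obtain sharper gaps in their model. Our second union bound replaces those steps. The supplement in Appendix B follows their idea of solving for the remaining coordinates by an overcrowding estimate; see also Nguyen (2018).

## 5 Conclusion

Polynomial eigenvalue separation for a random reversible chain does not require a structure theorem for concentrated vectors. It is enough to count them, and Erdős's inequality supplies the count.

## 6 Limitations

Our exponents are not claimed to be optimal. The exchange uses the common law of the off-diagonal noise, and we make no claim when that law varies from entry to entry.

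Separated eigenvalues are also only one ingredient of learnability. The full-rank assertion in Theorem 1 of Wang et al. (2023) needs a further hypothesis. For example, let $A=A_1\otimes A_2$, where $A_1,A_2$ are symmetric two-state chains with second eigenvalues $1/2$ and $1/3$, and start from $(1,0)\otimes(\frac12,\frac12)$. Both of their assumptions hold, but the observed second unit is uniform at every time, so its matrix of marginals has rank one. This does not affect the spectral theorem proved here.

## A Proofs of theoretical results

### A.1 Small ball probability and near-eigenvectors

**Erdős's inequality** (Erdős, 1945). If $|c_1|,\dots,|c_m|\ge h>0$, then $\sum_j\pm c_j$, with independent fair signs, lies in any given open interval of length $2h$ with probability at most $2^{-m}\binom{m}{\lfloor m/2\rfloor}=O(m^{-1/2})$.

**Constants.** Let $\xi'$ be an independent copy of $\xi$. The difference has variance $2$ and bounded fourth moment. The Paley–Zygmund and Chebyshev inequalities therefore give constants $0<p\le1/2$ and $R\ge1$ with
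$$\Pr\big[1\le|\xi-\xi'|\le R\big]\ge p.\tag{1}$$
Call a random variable *admissible* if it satisfies (1) in place of $\xi$, with the same $p$ and $R$.

Since the weights are positive, (1) gives $\Pr[w_{jk}\ge1]\ge p/2$ for $j\ne k$. Hence $f_{jk}\ge p/2$ and $\|F\|\ge p(n-1)/2$. In particular $\gamma'=\gamma\ge1$.

Put $L=\lceil n^{\gamma+0.01}\rceil$, and call row $j$ *light* if $\sum_kf_{jk}\le L/32$. The entries of $F$ are positive with sum $O(n^{\gamma+1})$, so all but $O(n^{0.99})$ rows are light. Call $W$ *tame* if $\sum_k|x_{jk}|\le2n$ for all $j$. By the Chernoff bound this has overwhelming probability, and it implies
$$\|W\|=O(n^\gamma),\qquad \sum_jd_j\le nL/16,\qquad d_j\le L/16\ \text{ for light }j.\tag{2}$$

Let $\varepsilon=n^{-\beta}$, where the constant $\beta>0$ will be chosen later. Let $\Gamma$ be the set of multiples of $1/\lceil nL/\varepsilon\rceil$ in $[-1,1]$, so that $|\Gamma|=n^{O(1)}$.

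**Definition 1** (near-eigenvector). A vector $v\in\Gamma^n$ with $\max v-\min v\ge1$ is a *near-eigenvector* if $W$ is tame and, for some $\mu\in\Gamma$,
$$\big|((W-\mu D)v)_j\big|=\Big|\sum_kw_{jk}(v_k-\mu v_j)\Big|\le\varepsilon\quad\text{for all }j.\tag{3}$$

**Definition 2** (small ball probability). For $I\subseteq[n]$ and independent variables $\zeta_j$, $j\in I$, let
$$\rho^\zeta_\delta(v,I)=\max_{s\in\Gamma\cdot\Gamma}\ \sup_{z\in\mathbb R}\ \Pr\Big[\sum_{j\in I}\zeta_j(v_j-s)\in[z,z+\delta]\Big],$$
where $\Gamma\cdot\Gamma$ is the set of products of two elements of $\Gamma$. We omit the superscript when the $\zeta_j$ are copies of $\xi$.

This quantity cannot decrease when $\delta$ grows or $I$ shrinks. Cutting an interval into $L$ pieces shows that $\rho_{\delta/L}\ge\rho_\delta/L$.

### A.2 Eigen-gaps: merging two states

*Proof of Corollary 1.* Take $F=\sqrt3\,\mathbf 1\mathbf 1^\top$ and $\gamma=1$. Apply Theorem 1 with $C+1$ and sum over the $n-1$ gaps. ∎

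We reduce Theorem 1 to the following statement. For distinct states $a,b$, put
$$J=\{j\ne a,b:\ 1\le|x_{aj}-x_{bj}|\le R\},\qquad \zeta_j=\pm\tfrac12|x_{aj}-x_{bj}|.$$
When computing $\rho^\zeta$, we hold the magnitudes fixed and take independent fair signs. The $\zeta_j$ with $j\in J$ are then admissible. By (1), $|J|\ge pn/2$ with overwhelming probability.

**Proposition 2.** *For every $C>0$ there is $\beta>0$ such that, for each $a\ne b$, with overwhelming probability every near-eigenvector $v$ satisfies*
$$\rho^\zeta_{2\varepsilon}(v,J)\le n^{-C-1}.\tag{4}$$

*Proof of Theorem 1 from Proposition 2.* Put $\Delta=\varepsilon/(nL)$. We show that $\Pr[\lambda_i-\lambda_{i+1}\le\Delta]\le n^{-C}$, which gives the required bound for every
$$B>\beta+\gamma+1.01.\tag{5}$$
Call $u$ *normalized* if $\mathbf 1^\top Du=0$ and $\|u\|_\infty=1$. Such a vector has entries of both signs, so $\max u-\min u\ge1$. This inequality survives rounding to the nearest points of $\Gamma$.

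*The top gap.* With overwhelming probability, $W$ is tame and every two states are joined to some third state by weights at least $1$. Apply this to the two extreme coordinates of a normalized eigenvector $u$ for $\lambda_2$. Then
$$(1-\lambda_2)\,u^\top Du=\sum_{j<k}w_{jk}(u_j-u_k)^2\ge\tfrac12,$$
and (2) gives $1-\lambda_2\ge8/(nL)>\Delta$.

*Merging.* Now fix $2\le i\le n-1$ and a state $a$. For each $b\ne a$, restrict the two quadratic forms to the hyperplane $\{v:v_a=v_b\}$, which contains $\mathbf 1$. Let $\mu$ be the $i$-th eigenvalue of the restriction. Choose a normalized eigenvector $v$ for it by a fixed measurable rule that uses only the restricted forms. The min–max principle and the eigenvector equation on the hyperplane give
$$\lambda_{i+1}\le\mu\le\lambda_i,\qquad (W-\mu D)v=r(e_a-e_b)\quad\text{for some }r\in\mathbb R.$$
Round $v,\mu$ to the nearest $\tilde v\in\Gamma^n$ and $\tilde\mu\in\Gamma$. Let $\mathcal E_b$ be the event that $W$ is tame and $(\tilde v,\tilde\mu)$ satisfies (3).

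Suppose that $W$ is tame and $\lambda_i-\lambda_{i+1}\le\Delta$. Take a normalized eigenvector $u$ of $A$ for $\lambda_i$, and choose $b$ with $|u_a-u_b|\ge1/2$. Since
$$r(u_a-u_b)=u^\top(W-\mu D)v=(\lambda_i-\mu)\,u^\top Dv,$$
(2) gives $|r|\le\varepsilon/8$. Rounding changes each $v_k-\mu v_j$ by at most $3\varepsilon/(nL)$, and hence each sum in (3) by at most $3\varepsilon/16$. So $\mathcal E_b$ occurs for this $b$.

*Exchanging.* Fix any $b\ne a$. Condition on the unordered pairs $\{x_{aj},x_{bj}\}$, $j\ne a,b$, and on all other independent entries of $X$. The restricted forms depend on these pairs only through their sums. Thus $\tilde v$, $\tilde\mu$, $J$ and $\rho^\zeta_{2\varepsilon}(\tilde v,J)$ are now fixed. Since $x_{aj}$ and $x_{bj}$ are i.i.d.,
$$x_{aj}=\tfrac12(x_{aj}+x_{bj})+\zeta_j,$$
where the signs of the $\zeta_j$ are still independent and fair.

Once the signs outside $J$ are also fixed, row $a$ of (3) confines $\sum_{j\in J}\zeta_j(\tilde v_j-\tilde\mu\tilde v_a)$ to an interval of length $2\varepsilon$. The part of $\mathcal E_b$ on which $\tilde v$ satisfies (4) therefore has probability at most $n^{-C-1}$. On the rest of $\mathcal E_b$, a near-eigenvector violates (4), which has probability $e^{-\Omega(n)}$. Summing over $b$,
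$$\Pr[\lambda_i-\lambda_{i+1}\le\Delta]\le(n-1)n^{-C-1}+e^{-\Omega(n)}\le n^{-C}.\qquad∎$$

### A.3 Counting concentrated vectors

**Lemma 1.** *Let $\zeta_j$, $j\in I$, be any independent admissible variables. Let $\delta>0$ and $n^{-O(1)}\le\rho\le1$. The vectors $v\in\Gamma^I$ with $\rho_\delta^\zeta(v,I)\ge\rho$ can be covered by*
$$e^{O(n^{0.9}\log n)}\Big(1+\frac{O(n^{-0.45})}{\rho}\Big)^{|I|}$$
*cubes of side $2\delta$.*

*Proof.* Put $m=\lceil n^{0.9}\rceil$. If $|I|\le3m$, list all of $\Gamma^I$. Otherwise take such a vector $v$, let $s$ attain the maximum in Definition 2, and put $y_j=v_j-s$. For $H\subseteq I$ define
$$\eta_j=\zeta_j-\zeta_j',\qquad Z_H=\sum_{j\in H}\eta_jy_j,\qquad q(H)=\mathbb E\,\kappa(Z_H),$$
where primes denote independent copies and $\kappa(x)=\max\{1-|x|/\delta,0\}$.

For independent $U$ and $V$, Cauchy–Schwarz gives
$$\mathbb E\kappa(U-V)=\frac1\delta\int\Pr[U\in[\tau,\tau+\delta]]\,\Pr[V\in[\tau,\tau+\delta]]\,d\tau\le\sqrt{\mathbb E\kappa(U-U')\,\mathbb E\kappa(V-V')}.$$
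Consequently, for all real $z$ and all disjoint $H,H_0\subseteq I$,
$$\mathbb E\kappa(Z_H+z)\le q(H),\qquad \rho\le2\sqrt{q(H)\,q(H_0)}.\tag{6}$$
For the second inequality, condition on the $\zeta_j$ outside $H\cup H_0$ and use $\kappa\ge1/2$ on $[-\delta/2,\delta/2]$.

If some set of at most $2m$ indices has $q<\rho/2$, call it $H_0$. Otherwise put $H_0=\emptyset$. By (6), every $H\subseteq I\setminus H_0$ with $|H|\le2m$ has $q(H)\ge\rho/2$.

*Greedy selection.* Let $H$ initially consist of the $m$ indices in $I\setminus H_0$ with largest $|y_j|$, and let $h$ be the smallest of these $m$ absolute values. While some $j\in I\setminus(H_0\cup H)$ has $q(H\cup\{j\})\le(1-p/2)q(H)$, add it to $H$. Since $(1-p/2)^m<\rho/2$, the process stops with $|H|<2m$ and $q(H)\ge\rho/2$.

For each remaining $j$, put
$$g_j(\tau)=\mathbb E\big[\kappa(Z_H+\eta_j\tau)\,\mathbf 1_{\{1\le|\eta_j|\le R\}}\big].$$
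The stopping rule, admissibility and (6) give
$$(1-p/2)\,q(H)<q(H\cup\{j\})\le(1-p)\,q(H)+g_j(y_j).$$
Hence $y_j$ belongs to
$$\Lambda_j=\{\tau\in[-h,h]:\ g_j(\tau)\ge p\rho/4\}.$$
The sets $\Lambda_j$ are determined by $s$, $h$, $H_0$, $H$ and the values of $v$ on $H_0\cup H$. These data have $e^{O(m\log n)}$ possible values. It remains to cover each $\Lambda_j$ by $1+O(m^{-1/2})/\rho$ intervals of length $2\delta$.

*Covering $\Lambda_j$.* If $h\le\delta$, one interval suffices. Otherwise let $\tau_1,\dots,\tau_\ell$ be a maximal $\delta$-separated subset of $\Lambda_j$. The intervals of length $2\delta$ centered at these points cover $\Lambda_j$. When $1\le|\eta_j|\le R$, at most two of the numbers $Z_H+\eta_j\tau_k$ lie in $(-\delta,\delta)$, and none does unless $|Z_H|\le(R+1)h$. Therefore
$$\ell\,p\rho/4\le\sum_{k=1}^{\ell}g_j(\tau_k)\le2\Pr\big[|Z_H|\le(R+1)h\big].$$
By Chebyshev's inequality, except with probability $O(1/m)$, at least $pm/2$ of the initial $m$ terms of $Z_H$ have absolute value at least $h$. Given the absolute values of all terms, their signs are independent and fair. Erdős's inequality thus bounds the right side by $O(m^{-1/2})$. So $\ell=O(m^{-1/2})/\rho$. ∎

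### A.4 Anti-concentration of near-eigenvectors

The next lemma turns a covering into a probability bound.

**Lemma 2.** *Let $I,K\subseteq[n]$ be disjoint, let $\delta\ge4\varepsilon$, and let $n^{-O(1)}\le\rho\le1$. Fix all entries of $X$ except $x_{jk}=x_{kj}$ with $j\in K$, $k\in I$. Suppose that a fixed set $\mathcal S\subseteq\Gamma^n$ is covered by $\nu$ cubes of side $2\delta/L$, and that $\rho_\delta(v,I)\le\rho$ for all $v\in\mathcal S$. Then $\mathcal S$ contains a near-eigenvector with probability at most $e^{o(n)}\nu\rho^{|K|}$.*

*Proof.* Choose a representative $v^*\in\mathcal S$ in each cube that meets $\mathcal S$. If the cube contains a near-eigenvector, then (2) and (3) give, for some $\mu\in\Gamma$ and every light $j$,
$$\Big|\sum_kw_{jk}(v^*_k-\mu v^*_j)\Big|\le\varepsilon+\frac L{16}\cdot\frac{4\delta}L\le\frac\delta2.$$
For fixed $v^*$ and $\mu$, these events are independent as $j$ runs over the light rows in $K$. Each has probability at most $\rho$, by Definition 2 with $s=\mu v_j^*$. The total is at most $|\Gamma|\,\nu\,\rho^{|K|-O(n^{0.99})}$. ∎

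Fix $a\ne b$. Partition $[n]\setminus\{a,b\}$ into $O(n^{0.05})$ *blocks* of size at most $n^{0.95}$. For integers $t\ge0$, put
$$\delta_t=\tfrac14L^{-t},\qquad \sigma_t(v)=\min_{\text{blocks }I}\rho_{\delta_t}(v,I).$$
When we apply Lemma 1 to every block and list $v_a,v_b$ exactly, the prefactors multiply to $e^{O(n^{0.95}\log n)}=e^{o(n)}$.

**Lemma 3.** *Let $T$ be a fixed positive integer with $4\varepsilon\le\delta_T$. With overwhelming probability, every near-eigenvector satisfies $\sigma_T(v)\le n^{-0.4T}$.*

*Proof.* Since $\sigma_0\le1$, a near-eigenvector that violates the bound has some $0\le t<T$ with
$$\sigma_t(v)\le n^{-0.4t},\qquad \sigma_{t+1}(v)>n^{-0.4(t+1)}.$$
Put $\rho=\min\{n^{-0.4t},\sqrt{1-p}\}$. There is a set $I$ of size at most $n^{0.95}$ with $\rho_{\delta_t}(v,I)\le\rho$. For $t\ge1$, take a minimizing block. For $t=0$, take the positions of a largest and a smallest coordinate of $v$. For every $s$, one of these has $|v_j-s|\ge1/2$, and (1) shows that $\xi$ lies in any interval of length $1/2$ with probability at most $\sqrt{1-p}$.

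Fix one of the $O(n^2)$ choices of $(t,I)$. By Lemma 1 on each block, the corresponding vectors are covered by $e^{o(n)}(1+O(n^{0.4t-0.05}))^n$ cubes of side $2\delta_{t+1}=2\delta_t/L$. By Lemma 2 with $K=[n]\setminus I$, one of these vectors is a near-eigenvector with probability at most
$$e^{o(n)}\rho^n\big(1+O(n^{0.4t-0.05})\big)^n\le e^{o(n)}\big(\sqrt{1-p}+O(n^{-0.05})\big)^n=e^{-\Omega(n)}.\qquad∎$$

*Proof of Proposition 2.* Choose a constant $T$ so large that
$$\rho:=n^{-0.4T}\le n^{-C-1}L^{-6/p},$$
and then choose $\beta$ so that $4\varepsilon\le\delta_{T+1}$. By Lemma 3, it suffices to exclude near-eigenvectors that violate (4) and have $\sigma_T(v)\le\rho$.

Chebyshev's inequality and the pigeonhole principle give $\sigma_0(v)=\Omega(n^{-1/2})>\rho$. Any such vector therefore has some $1\le t\le T$ with $\sigma_t(v)\le\rho<\sigma_{t-1}(v)$. It follows that
$$\sigma_{t+1}(v)>\rho/L^2.$$

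Fix $t$ and a block $I$ with $\rho_{\delta_t}(v,I)\le\rho$. Condition on rows $a$ and $b$ of $X$, and assume that $|J|\ge pn/2$. Apply Lemma 1 at scale $\delta_{t+1}\ge2\varepsilon$ as follows.

- On $J$, use the variables $\zeta_j$ and the lower bound $n^{-C-1}$, which holds because (4) fails.
- On the part of each block outside $J$, use copies of $\xi$ and the lower bound $\rho/L^2$.

The vectors in question are thus covered by
$$e^{o(n)}\,n^{(C+1)|J|}\,(L^2/\rho)^{n-|J|}$$
cubes of side $2\delta_t/L$. By Lemma 2 with $K=[n]\setminus(I\cup\{a,b\})$, one of these vectors is a near-eigenvector with probability at most
$$e^{o(n)}L^{2n}\big(\rho\,n^{C+1}\big)^{|J|}\le e^{o(n)}L^{2n}L^{-3n}=e^{-\Omega(n)}.$$
Summing over $t$ and $I$ proves the proposition, and with it Theorem 1. ∎

## B An explicit exponent

Proposition 1 needs one more lemma. Again put $m=\lceil n^{0.9}\rceil$, and call an eigenvalue *small* if its absolute value is at most $1/(3n)$.

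**Lemma 4.** *With overwhelming probability, for every $\mu\in\Gamma$, every principal submatrix $M_Q$ of $M=W-\mu D$ has fewer than $m$ small eigenvalues.*

*Proof.* Suppose that the columns of $U$ are $m$ orthonormal eigenvectors of $M_Q$ with small eigenvalues. Choose a set $H\subseteq Q$ of $m$ rows maximizing $|\det U_H|$, and put $V=UU_H^{-1}$. Its rows in $H$ form the identity, and Cramer's rule bounds all its entries by $1$ in absolute value. Each column $z$ therefore has $\|z\|_2\le\sqrt n$ and $\|M_Qz\|_2\le1/(3\sqrt n)$.

Fix $\mu,Q,H$, and let $\theta$ be the probability that a matrix $V$ with these properties exists. Obtain $M'$ by resampling the off-diagonal entries of $X$ in $H\times H$. By conditional independence and Jensen's inequality, both $M$ and $M'$ admit such matrices $V,V'$ with probability at least $\theta^2$.

The difference $M-M'$ is supported on $H\times H$. On the event just described, this block equals $V'^\top(M_Q-M'_Q)V$, whose entries have absolute value at most $2/3$. By (1), $\theta^2\le(1-p)^{m(m-1)/2}$. Sum over the at most $|\Gamma|4^n$ choices of $\mu,Q,H$. ∎

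*Proof of Proposition 1.* By (5), it suffices to prove Proposition 2 with $\beta=3\gamma C+6\gamma-0.02$. Take $T=\lceil2.5C+1.4\rceil$ and $\rho=n^{-0.4T}\le n^{-C-0.56}$. Since $\gamma\ge1$,
$$(\gamma+0.01)(T+1)+\gamma+1.5<(2.5\gamma+0.025)C+4.4\gamma+1.534<\beta.$$
Thus $n^{\gamma+1.5}\varepsilon=o(\delta_{T+1})$, and Lemma 3 applies.

Condition on rows $a,b$, with $|J|\ge pn/2$. Fix $\mu\in\Gamma$ and a block $I$, and put $K=J\setminus I$ and $Q=[n]\setminus(I\cup J)$. Condition further as in Lemma 2. This fixes the rows of $M=W-\mu D$ indexed by $Q$. By Lemma 4, we may assume that $M_Q$ has fewer than $m$ small eigenvalues. We may also assume that $\|W_{Q,Q^c}\|=O(n^\gamma)$, since otherwise $W$ is not tame.

Let $\mathcal S$ consist of the $v\in\Gamma^n$ that violate (4), have $\rho_{\delta_T}(v,I)\le\rho$, and satisfy (3) for this $\mu$ in the rows of $Q$. Classify its members by:

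- the exact value of $v_I$;
- a cube of side $4\varepsilon$ from Lemma 1 containing $v_J$;
- the coefficients of $v_Q$, to within $\varepsilon$, along orthonormal eigenvectors for the small eigenvalues of $M_Q$.

There are at most $e^{o(n)}\,O(n^{C+0.55})^{|J|}$ classes. The difference $z$ of two members of one class satisfies
$$\|z_{Q^c}\|_2\le4\sqrt n\,\varepsilon,\qquad \|M_Qz_Q\|_2\le2\sqrt n\,\varepsilon+O(n^\gamma)\|z_{Q^c}\|_2,$$
and hence
$$\|z_Q\|_2\le\sqrt m\,\varepsilon+3n\|M_Qz_Q\|_2=O(n^{\gamma+1.5}\varepsilon).$$
Each class therefore lies in a cube of side $2\delta_T/L$. By Lemma 2, $\mathcal S$ contains a near-eigenvector with probability at most
$$e^{o(n)}\,O(n^{C+0.55})^{|J|}\rho^{|J|}\le e^{o(n)}\,O(n^{-0.01})^{|J|}=e^{-\Omega(n)}.$$
Sum over $\mu$ and $I$. On the event of Lemma 3, these sets account for every near-eigenvector that violates (4). ∎
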